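# The Minimax Number of Training Tasks for Bayesian Inverse Reinforcement Learning with Unknown Dynamics and Optimal Agents Is Θ(S³A log A)

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density Bayesian inverse reinforcement learning (KD-BIRL) learns a likelihood from demonstrations on training tasks with known rewards, and each task costs one run of forward reinforcement learning. Its consistency theorem does not say how many tasks are needed. We determine this number, over all methods, for discounted Markov decision processes with $S$ states and $A$ actions. We assume that agents are exactly optimal and that the dynamics are seen only through finitely many demonstrations. The goal is expected posterior mass $1-\delta$ within a small constant $L_1$ distance of the expert's behavior. With tasks chosen in advance, $\Theta(S^3A\log A/\delta)$ tasks are necessary and sufficient in the worst case over priors and dynamics. The lower bound needs only one scalar reward parameter with a uniform prior. For a small constant $\delta$, it also holds for adaptively chosen tasks. The upper bound uses polynomially many demonstrations, but is not computationally efficient. KD-BIRL itself is far from this limit: in a two-action environment with one reward parameter, it needs exponentially many tasks or expert demonstrations, for every Gaussian bandwidth.

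## 1 Introduction

Bayesian inverse reinforcement learning (IRL) infers a distribution over the rewards that could explain an expert's behavior. The original algorithm [14] solves a forward reinforcement learning (RL) problem at every step of posterior sampling. KD-BIRL [10] moves this work to a training phase. It solves $k$ tasks with known rewards, records demonstrations, and smooths them into an estimate of the likelihood. The resulting posterior is then available for any new expert.

The value of this approach depends on $k$. The guarantee in [10] is asymptotic, and the journal version [11] notes that it gives no rate. It is natural to hope that $k$ can be small when the reward has few parameters, as in the feature-based rewards of [10, 11]. One might also expect that the $S^2A$ unknown transition probabilities limit how many tasks could be needed.

However, both expectations fail for optimal agents. An optimal decision can depend on a distant digit of a transition probability, and Bellman's equation is able to extract that digit. Each of order $S^2A$ probabilities can hold order $S\log A$ bits that matter to the posterior, while a task reveals only one of them.

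We make three contributions. All concern optimal agents and learners that see the dynamics only through demonstrations.

1. We prove that any method with finitely many demonstrations needs $\Omega(S^3A\log A/\delta)$ tasks chosen in advance to reach the $L_1$ contraction criterion of [10], at radius $(1-\gamma)/6$ and error $\delta\le 1/15$, where $\gamma$ is the discount. At $\delta=1/15$, the bound also covers adaptive training (Section 4.1).
2. We give a computationally inefficient estimator that matches this bound up to an absolute constant, for every prior. It also approximates the exact posterior in total variation (Section 4.2).
3. We construct an environment with one reward parameter in which KD-BIRL, with $k$ tasks and $n$ expert demonstrations, needs $k^3n\ge e^{\Omega(S)}$ however its bandwidths are tuned (Section 5).

## 2 Preliminaries

### 2.1 Background: Bayesian IRL from training tasks

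Write $[B]=\{0,\dots,B-1\}$. A Markov decision process (MDP) has $S$ states, action set $[A]$ with $A\ge2$, discount $\gamma\in(0,1)$, initial distribution $p_0$, and transition kernel $P$. A reward is a vector $R\in\mathbb R^{S\times A}$. The *agent* for $R$ plays, in each state, the smallest action maximizing the optimal $Q$-value. As in Algorithm 1 of [10], demonstrations come from these optimal agents. We take the likelihood to be the discounted occupancy

$$p_P(s,a\mid R)=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\Pr(s_\tau=s,\ a_\tau=a).$$

It is supported on at most $S$ pairs. A demonstration is an independent draw from it.

A learner knows $\gamma$, $p_0$, and a prior $\Pi$ with support $\mathcal R$, but not $P$. It first chooses training rewards $R_1,\dots,R_k$ and receives $m/k$ demonstrations for each.

- A *non-adaptive* learner chooses all $R_j\in\mathcal R$, possibly at random, before seeing any data. KD-BIRL is of this kind.
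- An *adaptive* learner may choose each $R_j$ anywhere in $\mathbb R^{S\times A}$, using the earlier demonstrations.

After training, an expert reward $R^\star\sim\Pi$ is drawn. The learner receives $n$ expert demonstrations and returns a probability measure $\widehat\Pi$ on $\mathcal R$. Theorem 4.2 of [10] measures contraction by the $L_1$ distance between likelihoods, so we define

$$\operatorname{Risk}_\epsilon(P)=\mathbb E\,\widehat\Pi\big(\{R:\|p_P(\cdot\mid R)-p_P(\cdot\mid R^\star)\|_1\ge\epsilon\}\big).$$

Let $k^\star$ be the least $k$ such that, for every $p_0$ and $\Pi$, some non-adaptive learner with $k$ tasks and finite $m,n$ has $\operatorname{Risk}_\epsilon(P)\le\delta$ for all $P$.

### 2.2 Previous Work

The closest results are the consistency theorems in [10, 11]. They assume a twice differentiable likelihood and let the training set grow. The likelihood of an optimal agent is piecewise constant in $R$, and we assume no smoothness. Finite-sample bounds for IRL [8, 12, 16, 19] count demonstrations or environment samples for a single expert. Tran et al. [18] pool tasks with unknown rewards under a low-rank assumption. Reddy et al. [15] fit dynamics to demonstrations with known rewards, as our estimator does. Letcher et al. [9] study when $Q$-values identify the dynamics, and Batra [4] studies what the optimal actions for all rewards identify. We know of no earlier matching bounds on the number of training tasks in the model of Section 2.1.

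Several of our tools are borrowed. Bit extraction comes from lower bounds on the Vapnik–Chervonenkis (VC) dimension of neural networks [2, 3], and repeated folding from Telgarsky [17]. MDPs were used to evaluate Boolean circuits in [13], and optimal policies with exponentially many pieces as a function of the state appear in [6]. Our upper bound combines the VC bound of Goldberg and Jerrum [7] with the majority-of-three argument of Aden-Ali et al. [1]. The main new ingredient is an environment that stores as many bits as this upper bound permits, and forces a contracting posterior to learn them.

## 3 Methods

### 3.1 Circuits inside an MDP

A *circuit* has inputs $z_{-1}=1$ and $z_0=t\in[0,1]$, and gates

$$z_u=\max_{a\in[A]}\ \sum_{v=-1}^{u-1}w_{uav}z_v,\qquad u=1,\dots,U,$$

with real weights of either sign. A gate that needs fewer than $A$ linear forms repeats its form number $0$. The *decision* of a gate is its smallest maximizing index. A *signal* is a linear combination of the $z_v$, and costs no gate.

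The corresponding MDP has absorbing states $\bot,\top,\iota$ and two states $u^+,u^-$ per gate. The reward $R_t$ is $1$ at $\top$, $t$ at $\iota$, and $0$ elsewhere, for all actions.

**Lemma 3.1.** *Let $W\ge1$ bound the absolute values of the weights, and let $\rho\in(0,1]$. There is a kernel on these $2U+3$ states with the following properties.*

*(a) The agent for $R_t$ plays the decision of gate $u$ at $u^+$.*

*(b) From $u^\pm$, every action leads to $\bot$ with probability at least $1-\rho$.*

*(c) Transitions from $u^\pm$ lead only to absorbing states and states of earlier gates. The transition under action $a$ depends only on $\gamma,\rho,W,u$ and the weights $(w_{uav})_v$.*

*Proof.* Put $(-1)^+=\top$, $0^+=\iota$, $(-1)^-=0^-=\bot$, and $\lambda_{-1}=\lambda_0=1/(1-\gamma)$. Recursively set

$$\xi_u=\frac{\min_{v<u}\lambda_v}{W},\qquad \lambda_u=\frac{\gamma\rho\,\xi_u}{2(u+1)}.$$

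Writing $\mathbf e_s$ for the point mass at $s$, define

$$P(\cdot\mid u^+,a)=(1-\rho)\mathbf e_\bot+\frac{\rho}{2(u+1)}\sum_{v=-1}^{u-1}\left[\Big(1+\frac{\xi_uw_{uav}}{\lambda_v}\Big)\mathbf e_{v^+}+\Big(1-\frac{\xi_uw_{uav}}{\lambda_v}\Big)\mathbf e_{v^-}\right].$$

This is a probability distribution by the choice of $\xi_u$. At $u^-$, use the same formula with all weights zero. Properties (b) and (c) are immediate.

We claim that the optimal values under $R_t$ satisfy $V(v^+)-V(v^-)=\lambda_vz_v$. This holds for $v=-1,0$. If it holds for all $v<u$, then

$$Q(u^+,a)-V(u^-)=\lambda_u\sum_{v<u}w_{uav}z_v.$$

Maximizing over $a$ proves both the claim for $u$ and property (a). ∎

We will support $p_0$ on states $u^+$ and call those gates *visible*. An agent puts mass at least $(1-\gamma)p_0(u^+)$ on its chosen action at $u^+$, and no mass on the other actions there. Hence

$$\|p_P(\cdot\mid R_t)-p_P(\cdot\mid R_{t'})\|_1\ \ge\ 2(1-\gamma)\sum_up_0(u^+)\,\mathbf 1\{\text{gate }u\text{ decides differently at }t,t'\}.\tag{1}$$

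Next we record four operations. Let $T_B(x)=\operatorname{dist}(Bx,2\mathbb Z)$. This function maps each interval $[i/B,(i+1)/B]$, $i\in[B]$, affinely onto $[0,1]$.

**Lemma 3.2.** *Let $x,c,y_0,\dots,y_{B-1}$ be signals, $\kappa\in(0,1)$, and $H>0$. The following signals can be formed.*

- ***Fold:*** *$T_B(x)$ for $x\in[0,1]$. This takes at most $B$ gates, and at most two if $B\le A$.*
- ***Floor:*** *a signal equal to $\lfloor x\rfloor$ whenever $x\in[0,B)$ has fractional part at most $1-\kappa$. This takes two gates if $B\le A$.*
- ***Indicators:*** *signals equal to $\mathbf 1\{\lfloor x\rfloor=i\}$, $i\in[B]$, under the same condition on $x$. These take at most $2B$ gates.*
- ***Select:*** *a signal equal to $y_c$ whenever $c\in[B]$ and all $|y_a|\le H$. This takes two gates if $B\le A$.*

*Proof.* On $[0,1]$ we have $T_B(x)=Bx+2\sum_{i=1}^{B-1}(-1)^i(Bx-i)_+$, and each hinge is one gate. The even hinges sum to a convex function with at most $B$ pieces, as do the odd ones. If $B\le A$, each of these sums is one gate.

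The gate $G(x)=\max_{a\in[B]}(ax-a(a+1)/2)$ has slope $a$ on $[a,a+1]$. Thus $(G(x+\kappa)-G(x))/\kappa$ gives Floor.

Under the condition on $x$, we have $\mathbf 1\{x\ge i\}=((x-i+\kappa)_+-(x-i)_+)/\kappa$. Consecutive differences give Indicators.

Finally, $2ac-a^2=c^2-(a-c)^2$, so

$$y_c=\max_{a\in[B]}\big(y_a+2H(2ac-a^2)\big)-\max_{a\in[B]}2H(2ac-a^2).\qquad∎$$

Selecting between $0$ and $y$ multiplies $y$ by a bit.

### 3.2 An environment that stores order S³A log A bits

Let $S\ge128$, and let $q\ge2$ be the largest power of two with $40q+47\le S$. Put

$$b=\lfloor\log_2A\rfloor,\qquad B=2^b,\qquad N=q^3Bb.$$

Since $q\ge S/128$, $B\ge A/2$, and $b\ge\frac12\log_2A$, we have

$$N\ge2^{-23}S^3A\log_2A.\tag{2}$$

An *address* is a tuple $c=(i,j,l,a,r)\in[q]^3\times[B]\times[b]$, so there are $N$ addresses. Fix a function $f$ from addresses to $\{0,1\}$, an integer $M\ge1$, and an index $g\in[M]$. The *window* is the interval $(g/M,(g+1)/M)$.

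The circuit reads an address from $t$ and displays it. It then looks up $f$ at that address, and uses this bit to decide which values of $t$ produce output $1$. Every Select below uses $H=B$.

**Step 1: read the address ($9q+10$ gates).** Set $x_0=(Mt-g)_+-(Mt-g-1)_+$. With $(B_1,\dots,B_5)=(q,q,q,B,b)$, compute $x_s=T_{B_s}(x_{s-1})$ for $s=1,\dots,5$. Write $\zeta=\zeta(t)=x_5$. Call $t$ *regular* if $\zeta\in(1/8,7/8)$. The address $c(t)$ of a regular $t$ consists of the five digits $\lfloor B_sx_{s-1}\rfloor$.

Let $\Delta_s=\operatorname{dist}(B_sx_{s-1},\mathbb Z)=\operatorname{dist}(x_s,\{0,1\})$. Then $\Delta_s\ge\Delta_{s+1}/B_{s+1}$. For regular $t$ we have $\Delta_5>1/8$, so every $\Delta_s$ exceeds $1/(8N)$. We apply Indicators to obtain the indicators of $i,j,l$, and Floor to obtain $a,r$, all with $\kappa=1/(8N)$. These signals are correct for every regular $t$. The values asserted in Steps 2–5 also refer to regular $t$.

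**Step 2: display the address ($3q+2$ gates).** For $x,y\in[q]$, let $h_y(x)$ be the inner product modulo $2$ of their binary expansions. For each $x\in\{i,j,l\}$ and each $y\in[q]$, add the gate $\max\{0,2h_y(x)-1\}$. Here $h_y(x)$ is a linear combination of the indicators of $x$, and the gate's decision is $h_y(x)$. Distinct values of $x$ differ in exactly half of these $q$ decisions.

For each $x\in\{a,r\}$, add the gate $\max_{a'\in[B]}(2a'x-a'^2)$, whose decision is $x$.

**Step 3: fetch a stored number ($4q$ gates).** Encode $f$ in the constants

$$\theta_{i'a'j'}=\sum_{l'\in[q]}B^{-l'-1}\sum_{r'\in[b]}2^{r'}f(i',j',l',a',r')\ \in[0,1).$$

For each $i'\in[q]$, use $a$ to Select among the signals $\sum_{j'}\theta_{i'a'j'}\mathbf 1\{j=j'\}$, $a'\in[B]$. This gives $\theta_{i'aj}$. Multiply by $\mathbf 1\{i=i'\}$ and sum over $i'$ to obtain $\theta_{iaj}$.

**Step 4: extract a digit ($4q$ gates).** Start from $y_0=\theta_{iaj}$. For $l'\in[q]$, compute $D_{l'}=\lfloor By_{l'}\rfloor$ and $y_{l'+1}=By_{l'}-D_{l'}$. All $y_{l'}$ are multiples of $B^{-q}$ in $[0,1)$, so Floor applies with $\kappa=B^{-q}$. Multiply $D_{l'}$ by $\mathbf 1\{l=l'\}$ and sum to obtain

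$$D_l=\sum_{r'\in[b]}2^{r'}f(i,j,l,a,r').$$

**Step 5: extract a bit (6 gates).** Use $r$ to Select $2^{-r}D_l$. Apply Floor with $\kappa=1/B$. Use the result to Select among the constants $a'\bmod2$, $a'\in[B]$. The resulting signal $F$ equals $f(c(t))$.

**Step 6: output (4 gates).** Three gates compute the following minimum of four signals:

$$\psi=\min\Big\{\zeta-\tfrac18,\ \ \tfrac78-\zeta,\ \ \tfrac18-\big|\zeta-\tfrac14-\tfrac F2\big|\Big\}.$$

The *output gate* is $\max\{0,\psi\}$. Its decision, the *output*, is $1$ exactly when $\psi>0$.

There are at most $20q+22$ gates, so Lemma 3.1 uses at most $40q+47\le S$ states. We pad with unreachable absorbing states. We use one bound $W$ for all $f$ and $g$, and call the resulting kernel $P_{f,g}$.

The visible gates form six groups: the five groups of Step 2, one per digit, and the output gate. Let $p_0$ give each group mass $1/6$, spread uniformly within it. Put $J_0=(1/8,3/8)$ and $J_1=(5/8,7/8)$.

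**Lemma 3.3.** *The environment $P=P_{f,g}$ has the following properties.*

*(a) The output at $t$ is $1$ if and only if $t$ is regular and $\zeta(t)\in J_{f(c(t))}$. Outside the window, the output is $0$.*

*(b) For each address $c$, the set of $t$ with output $1$ and address $c$ has Lebesgue measure $1/(4MN)$.*

*(c) Suppose that $t^\star$ has output $1$ and $\|p_P(\cdot\mid R_t)-p_P(\cdot\mid R_{t^\star})\|_1<(1-\gamma)/6$. Then $\zeta(t)\in J_{f(c(t^\star))}$.*

*Proof.* If $t$ is not regular, one of the first two terms of $\psi$ is nonpositive, whatever the value of $F$. If $t$ is regular, then $F=f(c(t))$, and $\psi>0$ means $\zeta\in J_F$. Outside the window $x_0\in\{0,1\}$, and folds preserve $\{0,1\}$, so $t$ is not regular. This proves (a).

For $t$ uniform in the window, $x_0$ is uniform on $[0,1]$. Each fold splits a uniform variable into a uniform digit and an independent uniform remainder. The address and $\zeta$ are therefore independent and uniform, which gives (b).

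For (c), inequality (1) forces the output at $t$ to be $1$, so $t$ is regular. If the two addresses differed, the decisions would differ on visible mass at least $1/12$, contradicting (1). Now apply (a). ∎

### 3.3 A likelihood from three fitted models

The following procedure will match the lower bound. Its feasibility problems are semialgebraic, so its choices can be made measurably.

**Algorithm 1** (inputs: $k$ divisible by three, $m$, and a tolerance $\eta$)

1. Draw $R_1,\dots,R_k$ independently from $\Pi$. Let $\widehat\mu_j$ be the empirical distribution of the $m/k$ demonstrations for $R_j$.
2. Split the tasks into three equal groups. For group $i$, find a kernel $P_i$ with $\|p_{P_i}(\cdot\mid R_j)-\widehat\mu_j\|_\infty\le\eta$ for every $j$ in the group. If none exists, take any kernel. Use the same rule in each group.
3. For each $R$, find the closest pair, in $\|\cdot\|_\infty$, among the three distributions $p_{P_i}(\cdot\mid R)$. Let $\widetilde p(\cdot\mid R)$ be a member of that pair.
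4. Return $\widehat\Pi(dR)\propto\Pi(dR)\prod_{i=1}^n\widetilde p(s_i^e,a_i^e\mid R)$, where $(s_i^e,a_i^e)$ are the expert demonstrations. If the normalizer vanishes, return $\Pi$.

## 4 Theoretical guarantees

### 4.1 A lower bound for every learner

In the environment above, a contracting posterior must predict $f$ at the expert's address. We show that each training task supplies at most one bit toward this prediction.

**Theorem 4.1.** *Let $S\ge128$, $A\ge2$, $\gamma\in(0,1)$, and $0<\epsilon\le(1-\gamma)/6$. Take $N$ and $p_0$ from Section 3.2, and let $\Pi$ be the law of $R_t$ for $t$ uniform on $[0,1]$. For all finite $m,n$:*

*(a) If $0<\delta\le1/15$, every non-adaptive learner with $k\le N/(240\delta)$ has $\operatorname{Risk}_\epsilon(P)>\delta$ for some $P$.*

*(b) Every adaptive learner with $k\le N/8$ has $\operatorname{Risk}_\epsilon(P)>1/15$ for some $P$.*

*Both statements remain true if each demonstration is a whole trajectory started from $p_0$.*

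*Proof.* Stopping a trajectory at an independent geometric time gives a draw from the occupancy, so it suffices to treat trajectories. In (a), take $M=\lfloor1/(15\delta)\rfloor\ge1/(30\delta)$. In (b), take $M=1$. Set $\rho=1/(200M(m+n))$, and draw $f$ and $g$ uniformly and independently.

Consider an ideal experiment in which every trajectory moves to $\bot$ after its first action. By Lemma 3.1(b), the real and ideal experiments can be coupled to agree with probability at least $1-(m+n)\rho$. Their risks, both measured with the true likelihood, differ by at most $1/(200M)$. We work in the ideal experiment.

Fix any training reward $R\in\mathbb R^{S\times A}$. By Lemma 3.1(c), the agent's actions at $\bot$ and at the gates of Step 2 do not depend on $f$. At the output state, all actions other than $1$ have the same transition distribution. The agent there plays either action $1$ or the first maximizer of the immediate reward among the other actions. Thus the ideal demonstrations for $R$ depend on $f$ through at most one bit. If $R=R_t$ with $t$ outside the window, they do not depend on $f$ at all.

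Now fix $g$, the initial states of all trajectories, and all randomness of the learner, including that used for a final draw $R_{\hat t}\sim\widehat\Pi$. As $f$ varies, the training transcript $\tau$ takes at most $2^{k_0}$ values. In (b) we take $k_0=k$. In (a) we take $k_0$ to be the number of training rewards in the window, and averaging over $g$ gives $\mathbb Ek_0\le k/M$. In both cases $\mathbb Ek_0\le N/8$.

Suppose that the expert has output $1$ and address $c$. Its ideal demonstrations are then determined by $c$, so $\hat t$ is a function $\hat t(\tau,c)$. Define

$$\widehat f_\tau(c)=\mathbf 1\{\zeta(\hat t(\tau,c))>1/2\}.$$

By Lemma 3.3(c), the draw is at distance at least $\epsilon$ from the expert whenever $\widehat f_\tau(c)\ne f(c)$.

Each of the at most $2^{k_0}$ fixed functions $\widehat f_\tau$ agrees with a uniform $f$ at a $\mathrm{Binomial}(N,1/2)$ number of addresses. The expected maximum of these counts is at most $N/2+\sqrt{Nk_0\ln2/2}$ (Appendix A.3). This also bounds the expected count for the transcript that actually occurs. By Lemma 3.3(b) and Jensen's inequality, the average ideal risk is at least

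$$\frac1{4M}\left(\frac12-\sqrt{\frac{\mathbb Ek_0\ln2}{2N}}\right)\ge\frac1{4M}\left(\frac12-\sqrt{\frac{\ln2}{16}}\right)>\frac{0.072}{M}.$$

The average real risk therefore exceeds $0.067/M>1/(15M)$. This is at least $\delta$ in (a) and equals $1/15$ in (b). Some $P_{f,g}$ has risk at least the average. ∎

### 4.2 A matching upper bound

We first bound the complexity of the sets on which a fitted model is wrong. For fixed $P$ and $\eta$, let

$$E(P')=\{R:\|p_{P'}(\cdot\mid R)-p_P(\cdot\mid R)\|_\infty>2\eta\}.$$

**Lemma 4.2.** *As $P'$ ranges over all kernels, the sets $E(P')$ form a class of VC dimension at most*

$$d=2S^2A\log_2\big(24e\,S(S+1)A^{S+1}\big)=O(S^3A\log A).$$

*Proof.* Regard $(R,y)$, with $y=p_P(\cdot\mid R)$, as the instance, and the $S^2A$ entries of $P'$ as parameters. For a deterministic policy $\pi$, let $\mu^\pi$ be its occupancy under $P'$, and let $\mathrm{Adv}^\pi=Q^\pi-V^\pi$. The determinant $\Delta_\pi=\det(I-\gamma P'_\pi)$ is positive. By Cramer's rule, the expressions

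$$\Delta_\pi\,\mathrm{Adv}^\pi(s,a),\qquad\Delta_\pi\big(\mu^\pi(s,a)-y(s,a)\pm2\eta\big)$$

are polynomials in $(P',R,y)$ of degree at most $S+1$.

The agent's policy is $\pi$ exactly when $\mathrm{Adv}^\pi(s,a)\le0$ for all $(s,a)$, with strict inequality for $a<\pi(s)$. Taking a disjunction over the $A^S$ policies, membership in $E(P')$ is a Boolean formula in at most $3SA^{S+1}$ polynomial inequalities. Apply Theorem A.1. ∎

A single fitted model would lose a factor $\log(1/\delta)$ in our analysis. The next lemma removes it. The argument is that of [1, Section 2], which we repeat because our fits also depend on sampling noise.

**Lemma 4.3.** *Let $E,E'$ be independent, identically distributed random members of a class of VC dimension at most $d\ge1$. Suppose that $E$ always avoids an associated sample of $k'$ independent draws from $\Pi$. Then $\mathbb E\,\Pi(E\cap E')\le C_0d/k'$ for an absolute constant $C_0$.*

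*Proof.* Put $\phi(R)=\Pr(R\in E)$, so that $\mathbb E\,\Pi(E\cap E')=\int\phi^2\,d\Pi$. For $i\ge1$, let $X_i=\{2^{-i}<\phi\le2^{1-i}\}$ and $y_i=k'\Pi(X_i)/d$. Suppose that $y_i>0$.

By Chernoff's bound, at least $dy_i/2$ sample points lie in $X_i$, except with probability $e^{-y_i/8}$. Given their number, these points are independent draws from $\Pi(\cdot\mid X_i)$, and $E$ avoids them. Theorem A.2 gives

$$2^{-i}<\mathbb E\,\Pi(E\mid X_i)\le C_1(2/y_i)^{2/3}+e^{-y_i/8}\le C_2\,y_i^{-2/3}.$$

Thus $y_i\le(C_22^i)^{3/2}$, and

$$\int\phi^2\,d\Pi\le\frac d{k'}\sum_{i\ge1}4^{1-i}y_i\le\frac{C_0d}{k'}.\qquad∎$$

**Theorem 4.4.** *Fix any $S$, $A\ge2$, $\gamma$, $p_0$, $\Pi$, $P$, $n\ge1$, and $\delta\in(0,1)$. Run Algorithm 1 with*

$$k=3\left\lceil\frac{36C_0d}{\delta}\right\rceil,\qquad\eta=\frac{\delta}{72nS},\qquad\frac mk=\left\lceil\frac{\ln(24kSA/\delta)}{2\eta^2}\right\rceil.$$

*The expected total variation distance between $\widehat\Pi$ and the exact posterior, computed with $P$ known, is at most $\delta/2$. If $n\ge32(S+\ln(4/\delta))/\epsilon^2$, then also $\operatorname{Risk}_\epsilon(P)\le\delta$.*

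*Proof.* Call a group *accurate* if $\|\widehat\mu_j-p_P(\cdot\mid R_j)\|_\infty\le\eta$ for each of its tasks. By Hoeffding's inequality, all three groups are accurate except with probability $\delta/12$.

Set $E_i=E(P_i)$ if group $i$ is accurate, and $E_i=E(P)=\emptyset$ otherwise. In an accurate group $P$ itself is feasible, so the triangle inequality shows that $E_i$ avoids the group's rewards. Let $E_{\rm bad}$ consist of the rewards in at least two of the $E_i$. Lemmas 4.2 and 4.3 give

$$\mathbb E\,\Pi(E_{\rm bad})\le9C_0d/k\le\delta/12.$$

Suppose that all groups are accurate and $R\notin E_{\rm bad}$. Two of the three predictions are then within $2\eta$ of the truth. The closest pair has distance at most $4\eta$ and contains one of these two, so $\widetilde p(\cdot\mid R)$ is within $6\eta$ of the truth in $\|\cdot\|_\infty$. Both distributions have at most $S$ atoms. Their $n$-fold products therefore differ in total variation by at most $6nS\eta=\delta/12$.

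Write $X$ for the expert data. Given the training data, let $\mathbb Q$ and $\widetilde{\mathbb Q}$ be the joint laws of $(R,X)$ under prior $\Pi$ and likelihoods $p_P$ and $\widetilde p$. The three bounds above yield $\mathbb E\operatorname{TV}(\mathbb Q,\widetilde{\mathbb Q})\le\delta/4$. Changing the $X$-marginal of $\widetilde{\mathbb Q}$ to $\mathbb Q_X$ and using the triangle inequality gives

$$\mathbb E_{X\sim\mathbb Q_X}\operatorname{TV}\big(\mathbb Q(\cdot\mid X),\widetilde{\mathbb Q}(\cdot\mid X)\big)\le\operatorname{TV}(\mathbb Q,\widetilde{\mathbb Q})+\operatorname{TV}(\mathbb Q_X,\widetilde{\mathbb Q}_X)\le2\operatorname{TV}(\mathbb Q,\widetilde{\mathbb Q}).$$

This proves the first claim.

For the second, let $\widehat\mu^e$ be the empirical distribution of $X$. The mean of $\|\widehat\mu^e-p_P(\cdot\mid R^\star)\|_1$ given $R^\star$ is at most $\sqrt{S/n}\le\epsilon/4$. By McDiarmid's inequality, this distance is at least $\epsilon/2$ with probability at most $e^{-n\epsilon^2/32}\le\delta/4$. If $R'$ is drawn from the exact posterior, then $(R',X)$ has the same law as $(R^\star,X)$, so the same bound holds for $R'$. The exact posterior therefore has risk at most $\delta/2$. Adding the total variation error completes the proof. ∎

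Theorems 4.1 and 4.4, together with (2), determine the number of tasks.

**Corollary 4.5.** *There is an absolute constant $C$ such that, for $S\ge128$, $A\ge2$, $\gamma\in(0,1)$, $0<\epsilon\le(1-\gamma)/6$, and $0<\delta\le1/15$,*

$$2^{-31}\,\frac{S^3A\log_2A}{\delta}\ \le\ k^\star\ \le\ C\,\frac{S^3A\log_2A}{\delta}.$$

## 5 KD-BIRL in a one-parameter environment

We now measure the distance between KD-BIRL and this limit. Consider the two-action circuit

$$z_u=\max\{1-2z_{u-1},\ 2z_{u-1}-1\},\qquad u=1,\dots,L.$$

Embed it by Lemma 3.1 with $\rho=1$ and $W=2$, and let $p_0$ be uniform on the states $u^+$. The MDP has $S=2L+3$ states and does not depend on any sample size. The prior is again uniform in $t$.

Each gate maps both halves of $[0,1]$ affinely onto $[0,1]$. The $L$ decisions are therefore constant in the interior of each dyadic interval of length $2^{-L}$, and they put these intervals in bijection with $\{0,1\}^L$.

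With the Gaussian reward kernel, Euclidean distance, and equally many demonstrations per task, as in [10], the estimated likelihood has the form

$$\widehat p(s,a\mid R)=\frac{\sum_{j=1}^kc_j(s,a)\,e^{-\beta\|R-R_j\|^2}}{\sum_{j=1}^ke^{-\beta\|R-R_j\|^2}}.\tag{3}$$

Here $\beta>0$ is the inverse squared bandwidth, and $c_j(s,a)\ge0$ averages the state-action kernel over the demonstrations of task $j$. Let $\widehat\Pi_{\rm KD}$ be the resulting posterior.

**Theorem 5.1.** *In this environment, let $R_1,\dots,R_k$ be any training rewards chosen independently of $R^\star$. Allow $\beta$ and the $c_j$ to depend on all data and on $R^\star$, provided that the posterior is defined. For every $n\ge1$ and $\alpha\in(0,1/2)$,*

$$\mathbb E\,\widehat\Pi_{\rm KD}\big(\{R:\|p_P(\cdot\mid R)-p_P(\cdot\mid R^\star)\|_1<(1-2\alpha)(1-\gamma)\}\big)\le22L\,k^{3/2}n^{1/2}e^{-2\alpha^2L}.$$

*Proof.* We bound the posterior density by a function that depends only on the training rewards. Define the affine functions $\ell_j(t)=2\langle R_t,R_j\rangle-\|R_j\|^2$. Let $Z$ consist of $0$, $1$, and the kinks of $\max_j\ell_j$ in $(0,1)$. Then $|Z|\le k+1$. Write $\Delta(t)=\operatorname{dist}(t,Z)$.

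Cancel $e^{-\beta\|R_t\|^2}$ in (3). The logarithm of each numerator is then convex in $t$. The posterior density $\varphi$ of $t$ thus satisfies

$$(\log\varphi)''\ge-nG'',\qquad G(t)=\log\sum_je^{\beta\ell_j(t)}.$$

Fix $t\notin Z$ and put $\Delta=\Delta(t)$. One function $\ell_*$ attains the maximum throughout $[t-\Delta,t+\Delta]$. Let $\sigma_j$ be the slope of $\beta(\ell_j-\ell_*)$. This affine function is nonpositive on the interval, so its value at $t$ is at most $-|\sigma_j|\Delta$. The normalized weight of task $j$ at $t$ is therefore at most $e^{-|\sigma_j|\Delta}$. Since $G''(t)$ is the variance of $\sigma_j$ under these weights, and $x^2e^{-x}\le1$ for $x\ge0$,

$$G''(t)\le\sum_j\sigma_j^2e^{-|\sigma_j|\Delta}\le k/\Delta(t)^2.$$

Put $r=\Delta/(2\sqrt{nk})$. On $[t-r,t+r]$ the distance to $Z$ is at least $\Delta/2$, so $(\log\varphi)''\ge-1/r^2$ there. For $0\le x\le r$, the arithmetic–geometric mean inequality now gives

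$$\varphi(t+x)+\varphi(t-x)\ge2e^{-1/2}\varphi(t).$$

Integrating over $x\in[0,r]$ and using $\int\varphi=1$ yields $\varphi(t)\le2\sqrt{nk}/\Delta(t)$.

Each dyadic interval $I$ of length $2^{-L}$ consequently has posterior mass at most

$$\Lambda(I)=\min\big\{1,\ 2\sqrt{nk}\,2^{-L}/\operatorname{dist}(I,Z)\big\}.$$

A point of $Z$ has at most three such intervals at distance less than $2^{-L}$. For each $i\ge1$, it has at most two at distance in $[i2^{-L},(i+1)2^{-L})$. Hence

$$\sum_I\Lambda(I)\le(k+1)\big(3+4\sqrt{nk}\,(L+1)\big)\le22L\,k^{3/2}n^{1/2}.$$

By (1), an interval whose interior meets the stated $L_1$ ball has a decision string within Hamming distance $(1/2-\alpha)L$ of the expert's. The expert's string is uniform and independent of $Z$. For each fixed $I$, this event has probability at most $e^{-2\alpha^2L}$ by Hoeffding's inequality. Multiply by $\Lambda(I)$ and sum over $I$. ∎

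Taking $\alpha=1/4$, expected posterior mass $1/2$ within distance $(1-\gamma)/2$ requires

$$k^3n\ge e^{L/4}/(44L)^2.$$

This holds for every $m$, even if the training occupancies are supplied exactly. In the same environment, at fixed $\gamma$ and $\delta$, Algorithm 1 succeeds with $O(L^3)$ tasks and polynomially many demonstrations.

## 6 Discussion and Conclusion

Learning a likelihood from training tasks, as proposed in [10], works in every finite MDP with $O(S^3A\log A/\delta)$ tasks. For optimal agents and tasks chosen in advance, no method improves this worst-case order under the $L_1$ criterion. Restricting the reward to one parameter does not lower the order, and it does not protect Gaussian kernel smoothing from an exponential cost.

These conclusions have limits. Our environments have exponentially small action gaps, so they give no lower bound for noisy agents or for expected value difference. The hard kernel in Theorem 4.1 depends on $m+n$ through $\rho$. That theorem therefore does not cover exact occupancies, or a fixed MDP as $m\to\infty$. It also requires training to end before the expert is observed, and proves the factor $1/\delta$ only for non-adaptive learners.

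Finally, we count tasks solved in the true environment. Algorithm 1 searches over candidate models internally, and we do not know whether its number of tasks can be achieved in polynomial time.

## A Appendix

### A.1 Goldberg and Jerrum's bound

**Theorem A.1** ([7, Theorem 2.2]). *Suppose that a class of sets is indexed by $w$ real parameters. Suppose also that membership is given by one Boolean formula with at most $s$ distinct atomic predicates, each a polynomial equality or inequality of degree at most $D$ in the parameters and the instance. Then the VC dimension is at most $2w\log_2(8eDs)$.*

### A.2 Sets that avoid a random sample

**Theorem A.2** ([5]). *Consider a class of VC dimension at most $d\ge1$, satisfying the usual measurability conditions, and $\nu\ge1$ independent draws from a distribution $Q$. With probability at least $1-\alpha$, every member that avoids the sample has $Q$-mass at most $C(d\ln(e+\nu/d)+\ln(1/\alpha))/\nu$, where $C$ is an absolute constant.*

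Integrating over $\alpha$, and bounding the mass by $1$ when $\nu<d$, shows that the expected supremum of these masses is at most $C_1(d/\nu)^{2/3}$. Lemma 4.3 uses this weaker form.

### A.3 Maxima of binomial variables

Let $Y_1,\dots,Y_J$ be $\mathrm{Binomial}(N,1/2)$ variables with any dependence. Hoeffding's lemma gives $\mathbb Ee^{\lambda(Y_i-N/2)}\le e^{\lambda^2N/8}$. By Jensen's inequality, for every $\lambda>0$,

$$\mathbb E\max_iY_i\le\frac N2+\frac{\ln J}{\lambda}+\frac{\lambda N}{8}.$$

Optimizing over $\lambda$ gives $\mathbb E\max_iY_i\le N/2+\sqrt{N\ln J/2}$.
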